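# How Far Can Masks Be Reused? Randomness Bounds for Whole-Trace Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $t$-probing model, masks can be reused so extensively that the randomness of a circuit grows only logarithmically with its size. We show that no such saving is possible in general against a computationally unbounded adversary who observes every wire through noise. Our lower bounds hold for all perfectly correct Boolean circuits of fan-in and fan-out two, of any size. They concern the *cost* $N$, which counts the random bits together with the leak-free encoder and decoder.

Under random probing at any constant rate, one trace yields, with high probability, a nondeterministic circuit of size $N^{1+o(1)}$ that computes the protected function on a set containing the secret. Under Gaussian noise of constant signal-to-noise ratio $\lambda$, the size is polynomial in $N$. Consequently, protecting the key of a polynomial hash of $s$ known bits, or an index into a known table of $s$ bits, costs $s^{1-o(1)}$ under random probing. Known compilers match this at small rates. For the table under Gaussian noise with small constant $\lambda$, we show that the optimal cost lies between $s^{\Omega(\lambda/\log(1/\lambda))}$ and $s^{O(\lambda\log(1/\lambda))}$. The upper bound uses a one-hot encoder and has inverse-polynomial leakage. Security proofs that pass through random probing can therefore miss polynomial savings.

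**Keywords:** Side-channel attacks · Masking · Randomness complexity · Noisy leakage

## 1 Introduction

Masked implementations consume many random bits, and generating them is expensive. Designers therefore try to use each mask many times. This paper asks how much reuse is compatible with security when the adversary exploits the entire trace.

**Probing model.** Against a bounded number of probes [ISW03], very little randomness is needed. Two random bits suffice for a first-order masking of AES [GMKM18]. Any circuit of size $s$ can be protected against $t$ probes with $O(t\log(ts))$ random bits [GIS22].

**Whole-trace security.** A physical adversary obtains a noisy view of all intermediate values [PR13]. Security in this setting is usually proved by reduction to random probing, where each wire is revealed with probability $p$ [DDF19]. The compilers that tolerate a constant $p$ draw fresh masks for every gate [Ajt11, AIS18, BCP+20].

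Hadžić, Cassiers, Primas, Mangard and Bloem [HCP+24] propose to judge mask reuse by the mutual information between the secret and the noisy leakage. Their tool Quantile detects no additional first-order leakage when a masked AES uses the same masks in all rounds. The tool examines one wire at a time, and its authors leave both multivariate attacks and better reuse strategies to future work. This raises the question whether some reuse strategy, however intricate, keeps the information in the *whole* trace small with far fewer random bits than gates.

**Contributions.** We answer this question asymptotically for perfectly correct circuits of fan-in and fan-out two. Write $N$ for the number of random bits plus the size of the leak-free encoder and decoder. For ordinary Boolean sharing of a $k$-bit secret, with at most $k$ output bits and $r$ random bits in total, $N=O(r+k)$.

- We prove that one trace determines, with high probability, all wire values outside a small set that the adversary can identify. The set has size $N^{1+o(1)}$ under constant-rate random probing, and polynomial size under constant Gaussian noise. These bounds do not depend on the size of the circuit.
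- We deduce that a function with a cheap secure implementation has small nondeterministic circuits.
- We obtain unconditional lower bounds for polynomial hashing and table lookup. For random probing at small rates, they show that reuse saves at most a factor $s^{o(1)}$.
- We construct a table lookup with a one-hot encoder that saves a polynomial factor under sufficiently strong Gaussian noise. Its exponent matches our lower bound up to logarithmic factors in the signal-to-noise ratio (SNR).

To our knowledge, these are the first randomness lower bounds for general masked circuits, in either model, that grow with the complexity of the function. They are information-theoretic, and we do not claim that the attacks are efficient.

**Table 1:** Cost of reading a known $s$-bit table at a secret index. In the last two rows, the trace may leak at most one bit of mutual information.

| Leakage | Lower bound | Upper bound |
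|---|---|---|
| $t$ probes, table hard-wired | | $O(t\log(ts))$ random bits [GIS22] |
| Gaussian, small constant SNR $\lambda$ | $s^{\Omega(\lambda/\log(1/\lambda))}$ (this work) | $s^{O(\lambda\log(1/\lambda))}$ (this work) |
| Random probing, constant $p$ | $s^{1-o(1)}$ (this work) | $s^{1+o(1)}$ for small $p$ [AIS18] |

Section 2 fixes the model. Section 3 states the general lower bounds, and Section 4 applies them to explicit functions. Section 5 presents the construction. Section 6 discusses earlier work, and Section 7 concludes. The proofs are in Appendices A to C.

## 2 Preliminaries

**Notation.** Following [HCP+24], $S$ is a uniform $k$-bit secret, $D$ is known data independent of $S$, and $L$ is the leakage. Here $L$ always means the whole trace of one execution. We write $\log$ for the binary and $\ln$ for the natural logarithm.

### 2.1 Masked Implementations

A *circuit* is a directed acyclic graph whose nodes are inputs or gates. A gate computes any Boolean function of at most two predecessors. The size of a circuit is its number of nodes.

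**Definition 1 (Implementation and cost).** An implementation of $f:\{0,1\}^k\times\mathcal D\to\{0,1\}^{k'}$ consists of circuits $\mathsf{Enc}$, $C$ and $\mathsf{Dec}$, all of which may read the data $d$, such that
$$\mathsf{Dec}(C(\mathsf{Enc}(x,\mu)))=f(x,d)$$
for all $x$, $d$ and masks $\mu\in\{0,1\}^r$. The masks are drawn uniformly. Only $C$ leaks, and each node of $C$ has at most two successors. The inputs that $C$ receives from $\mathsf{Enc}$ are its *sources*. The *cost* $N$ is the number of sources plus the number of nodes of $\mathsf{Enc}$ and $\mathsf{Dec}$, including their inputs and outputs but excluding the data.

Masks used inside $C$ are simply passed through $\mathsf{Enc}$. The encoder and decoder must be charged, since otherwise they could compute $f$ themselves. Boolean sharing with $n$ shares gives $N=O(r+n(k+k'))$, which is $O(r+k)$ when $k'\le k$. We assume $N\ge16$ throughout.

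Once $d$ is fixed, we treat it as a collection of constants. An *execution* is then an assignment $w$ of bits to the nodes of $C$ that satisfies every gate, with arbitrary values on the sources. There are at most $2^N$ executions.

### 2.2 Side-Channel Leakage

All nodes of $C$ leak independently, in one of two ways.

- **Random probing at rate $p$:** $w_v$ is revealed with probability $p$.
- **Gaussian leakage with SNR $\lambda\le1$:** the adversary sees $(-1)^{w_v}+\mathcal N(0,1/\lambda)$.

The fan-out bound says that distributing a value causes leakage. It covers the usual convention in which every use of a value is a separately leaking wire, because $\varphi\geq1$ uses can be served by at most $\varphi$ nodes. It does not cover a model in which a value leaks only once however often it is used.

An implementation is *$\varepsilon$-secure* if, for each $d$, the trace distributions of all secrets are within statistical distance $\varepsilon$ of a common distribution. We use the following result only for comparison.

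**Proposition 1 ([AIS18, BCP+20]).** *There is $p_0>0$ such that every circuit of size $s$ has an implementation of total size $s\cdot\mathrm{polylog}(s/\varepsilon)$ that is $\varepsilon$-secure under random probing at rate $p\le p_0$.*

### 2.3 Guessing Circuits

**Definition 2.** A *guessing circuit* for a function $g$ takes $x$ and additional guess bits, and outputs a flag and a value $y$. Whenever the flag is 1, $y=g(x)$. Its *domain* is the set of $x$ for which some guess sets the flag to 1.

With full domain, this is the standard notion of a single-valued nondeterministic circuit.

## 3 Bounding the Randomness

In the statements below,
$$
m(N)=\begin{cases}N\cdot2^{c_p\sqrt{\log N\,\log\log N}}&\text{for random probing at rate }p>0,\\[2pt](N/\lambda)^{c\lambda^{-1}\log(2/\lambda)}&\text{for Gaussian leakage with SNR }\lambda,\end{cases}\tag{1}
$$
where $c_p$ is a sufficiently large constant depending only on $p$, and $c$ is a sufficiently large absolute constant.

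### 3.1 What One Trace Reveals

**Theorem 1 (Localization).** *Let $C$ be a circuit of any size with fan-in and fan-out at most two and at most $N$ sources. In either leakage model, there is a randomized algorithm that maps a trace to an execution $b$ and a set $W$ of at most $m(N)$ nodes containing the sources, with the following property. For every execution $w$, given a trace of $w$,*
$$\Pr[\,w_v=b_v\text{ for all }v\notin W\,]\ge1-1/N.$$

It is easy to find an execution $b$ that differs from $w$ in only $O(N)$ nodes. The difficulty is to say *where* the differences are. A huge circuit could move a few differences through different parts of itself for different secrets.

Our main tool, Lemma 2, limits such movement. After at most doubling any set of nodes that contains the sources, there are few possible connected patterns of differences outside it, unless a pattern touches the set in many places. It follows that patterns of size $n$ can reach only $2^{O(\sqrt{n\log n})}$ nodes per node of the original set, whereas the degree bound alone gives $2^{O(n)}$. Random probing leaves only patterns of size $O(\log N)$ unlocated, which explains the first line of (1).

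### 3.2 From Traces to Small Circuits

Once the nodes outside $W$ are frozen, the rest of the implementation is a small circuit whose masks can be guessed.

**Theorem 2.** *Consider an implementation of $f$ with cost $N$, and fix $d$. There is a randomized algorithm that maps every trace to a guessing circuit for $f(\cdot,d)$ of size at most $m(N)$. For every secret $x$, given a trace for $x$, the domain of this circuit contains $x$ with probability at least $1-1/N$.*

### 3.3 Consequences for Security

If the trace says little about the secret, this domain must be large.

**Corollary 1.** *Consider an implementation of $f$ with cost $N$, and fix $d$.*

1. *If the implementation is $1/4$-secure, then $f(\cdot,d)$ has a guessing circuit with full domain and size $O(k\,m(N))$.*
2. *If every guessing circuit for $f(\cdot,d)$ of size at most $m(N)$ has a domain of size at most $A$, then $\mathrm I(L;S\mid D=d)\ge k-\log A-2$.*

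## 4 Analysis of Explicit Functions

Known data does not count towards the cost. This lets a counting argument give lower bounds for explicit functions.

**Corollary 2.** *Suppose the values $f(x,D)$, for $x\in\{0,1\}^k$, are $R$-wise independent and uniform on $\{0,1\}^{k'}$. Consider an implementation with cost $N$, and put $m=m(N)$ and $h=\lceil6m\log m/k'\rceil$. If $h\le R$, then from $D$ and one trace an adversary can compute a list of fewer than $h$ candidates that contains $S$ with probability at least $1-2/N$. In particular,*
$$\mathrm I(L;S\mid D)\ge k-\log h-3.\tag{2}$$

**Example 1 (Polynomial hashing).** Let $f(x,D)=\sum_{i<R}D_ix^i$ over $\mathbb F_{2^k}$, with uniform message blocks $D_i$ and $R\le2^{k/2}$. This is the operation underlying GHASH. The message has $s=kR$ bits. If $6m\log m\le s$, one trace reveals at least $k/2-3$ bits about the key. Avoiding this under constant-rate random probing requires
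$$N\ge s^{1-o(1)}.$$
Horner's rule with fast multiplication has size $s^{1+o(1)}$, so Proposition 1 matches the bound for $p\le p_0$. Under Gaussian leakage of constant SNR, the cost must still be $s^{\Omega(1)}$. In particular, a pool of $\mathrm{poly}(k)$ masks cannot serve for all these message lengths.

**Example 2 (Table lookup).** Let $D$ be a uniform table of $s=2^k$ bits, and let $f(x,D)=D_x$. Here $R=s$, and (2) holds trivially when $h>s$. For constant $p$ and $\lambda$, the entropy left in the index after one trace is therefore at most
$$(1+o(1))\log N\qquad\text{and}\qquad O\big(\lambda^{-1}\log(2/\lambda)\,\log(N/\lambda)\big),$$
respectively. This gives the lower bounds in Table 1.

## 5 Saving Randomness under Gaussian Noise

The weaker bound for Gaussian leakage reflects a real difference between the models.

**Theorem 3.** *Let $0<\lambda\le1/4000$ and $0<\varepsilon\le1$. Lookup in a table of $s=2^k$ bits has an implementation with $\mathrm I(L;S\mid D)\le\varepsilon$ under Gaussian leakage of SNR $\lambda$, and with cost at most*
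$$N^*=O(\varepsilon^{-1}\lambda^{-5})\cdot s^{O(\lambda\log(1/\lambda))}.$$
*The encoder and decoder use one-hot encodings and do not read the table. The leaking circuit has size $O((k+1/\lambda)\,sN^*)$.*

Together with Example 2, this separates the two models.

**Corollary 3.** *For every $\gamma>0$ there is a constant SNR at which table lookup has an implementation with cost $O(s^\gamma)$ and leakage at most $s^{-\gamma/2}$ bits. Under random probing at any constant rate, leaking at most one bit requires cost $s^{1-o(1)}$.*

The reduction of [DDF19] turns constant Gaussian noise into constant-rate random probing. It therefore cannot certify any table lookup of cost $O(s^\gamma)$ with $\gamma<1$.

### 5.1 Tokens

A *token* is a function of $(x,\mu,d)$ stored in one-hot form. It has one node for each value it can take, and only the node of its actual value is 1.

To compute a token $T=\phi(T',T'')$, we place an AND gate for every pair of values of $(T',T'')$ that can occur, and an OR tree for every value of $T$. A function of a single token needs only the OR trees. Copy trees provide the fan-out.

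The construction assembles the whole index in one token while keeping few nodes at 1. Each token also carries a random *label*, which makes the positions of these nodes unpredictable.

### 5.2 Construction

Let $n=\lfloor1/(2000\lambda)\rfloor\ge2$ and $E=\lceil k/(n-1)\rceil$. Pad $x$ with zeros and split it into blocks $x^1,\dots,x^E$ of $n-1$ bits. Take the complete $n$-ary tree of height $E$, whose leaves have height 0, and write $u1,\dots,un$ for the children of $u$.

**Step 1 (Labels).** Let $B$ be the least power of two with $B\ge3e^{512\lambda(k+2)}/\varepsilon$. The root $o$ gets a uniform label $\Lambda_o\in\{1,\dots,B\}$. Every other vertex $v$ gets an independent uniform $\xi_v\in\{0,1\}^4$. Set
$$z_{ui}=\xi_{u1}+\dots+\xi_{ui}\in\mathbb Z^4,\qquad\Lambda_{ui}=(\Lambda_u,z_{ui}).$$

**Step 2 (Encoding).** Give each vertex a bit $c_u$. The root has $c_o=0$, and for $u$ of height $e\ge1$,
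$$(c_{u1},\dots,c_{un})=(x^e,c_u).$$
For $u$ of height $e$, define the token $O_u=(\Lambda_u,x^1,\dots,x^e,c_u)$. The encoder outputs the tokens $O_u=(\Lambda_u,c_u)$ of the leaves.

**Step 3 (Merging).** For $u$ of height $e\ge1$ and $1\le i\le j\le n$, define
$$T_{u,i,j}=(\Lambda_{ui},x^1,\dots,x^{e-1},c_{ui},\dots,c_{uj}).$$
The token $T_{u,i,i}$ is $O_{ui}$. For $i<j$, the circuit computes $T_{u,i,j}$ from $T_{u,i,j-1}$ and $T_{u,i+1,j}$. It obtains $O_u$ from $T_{u,1,n}$ by dropping $z_{u1}$.

**Step 4 (Lookup).** The token $O_o$ represents $(\Lambda_o,x)$. The circuit computes $F_0=(\Lambda_o,x,d_x)$, where the node for $(\Lambda,x,y)$ is a single gate testing that node $(\Lambda,x)$ of $O_o$ is 1 and that $d_x=y$. It then drops the bits of $x$ one at a time, producing $F_1,\dots,F_k$ with $F_k=(\Lambda_o,d_x)$. The decoder takes the OR of the $B$ nodes $(\Lambda,1)$ of $F_k$.

## 6 Related Work

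### 6.1 Low-Randomness Masking

Robust pseudorandom generators [IKL+13] reduce the randomness of $t$-private circuits to $\mathrm{poly}(t)\log s$. This was improved in [CGZ20, GIS22]. Hardware designs without fresh masks appear in [GMKM18, SM21, JMB25]. Belaïd et al. [BBP+16] prove randomness lower bounds for a multiplication gadget in terms of the probing order. These probing results bound the number of observed wires, whereas our adversary's view grows with the circuit.

### 6.2 Attacks on the Whole Trace

It is well known that repeated use of a value helps an attacker. Horizontal attacks [BCPZ16] and soft analytical attacks [VGS14] exploit leakage from many operations. The closest work to ours is that of Papagiannopoulos [Pap18], who evaluates particular mask-recycling schemes against horizontal attacks using mutual information.

**Comparison to this work.** Those analyses concern given schemes. Our lower bounds assume no gadget structure, and they do not require any value to appear twice. They are consistent with the measurements of [HCP+24], which concern single wires.

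### 6.3 Leakage Models and Hidden Paths

The dependence of the noisy-to-probing reduction on the field size has been studied in [DFS15, BDF24]. Corollary 3 exhibits a different loss, which occurs over bits and at the level of optimal cost.

Our construction draws on Arias-Castro, Candès, Helgason and Zeitouni [ACHZ08], who show that a weak Gaussian signal along an unknown path in a tree cannot be reliably detected. We use the same second-moment method, together with paths whose intersections have exponential tails [BPP98]. What we add is a hidden pattern that performs a computation. The block argument in Appendix A.4 and the boundary count in Appendix A.5 are standard percolation techniques.

## 7 Conclusion and Future Work

For the circuits considered here, whole-trace security ties the cost of masking to the nondeterministic complexity of the function. Under random probing at small constant rates, fresh masks for every gate are nearly optimal for hashing and table lookup. Under strong Gaussian noise, table lookup admits polynomial savings, and no more. Expanding a short seed inside $C$ does not evade these bounds, so any security gained beyond them must be computational.

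Our constants are far from practical, and we derive no numerical bound for AES. Other open problems are to remove the logarithmic gaps in the Gaussian exponent, to allow a correctness error in the lower bounds, and to obtain Theorem 3 with ordinary Boolean sharing and a cost polylogarithmic in $1/\varepsilon$.

## A Proof of Theorem 1

Let $\mathsf{Src}$ be the set of sources. Adjacency and distance ignore edge directions, so all degrees are at most four.

### A.1 A Nearby Execution

We first split the trace into two traces that are independent given $w$. For random probing, two independent traces of rate $p/2$ together reveal a node with probability less than $p$, so they can be sampled from one trace of rate $p$. For Gaussian leakage, draw $Z$ with independent $\mathcal N(0,1/\lambda)$ entries and use $L+Z$ and $L-Z$. Each has noise variance $2/\lambda$.

Let $b$ be a maximum-likelihood execution for the first trace, with ties broken in any fixed way. For any execution $w$, put $\Delta(w)=\{v:w_v\ne b_v\}$. Set $M=12N/p$ or $M=24N/\lambda$, according to the model.

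**Lemma 1.** *The true execution $w$ satisfies $|\Delta(w)|\le M/3$, except with probability $1/(2N)$.*

*Proof.* Consider an execution at Hamming distance $n>M/3$ from $w$. It is at least as likely as $w$ with probability at most $(1-p/2)^n$ under random probing, and at most $e^{-\lambda n/4}$ under Gaussian leakage. Both are at most $e^{-2N}$. A union bound gives $2^Ne^{-2N}\le1/(2N)$. □

From now on $b$ is fixed. The *difference graph* $G(w)$ consists of the nodes of $\Delta(w)$, their successors, and the edges leaving nodes of $\Delta(w)$. It has at most $3|\Delta(w)|$ nodes. Every node of $G(w)$ other than a source has a predecessor in $\Delta(w)$.

If $K$ is connected in $G(w)$ and $|K|\ge2$, then
$$|K\cap\Delta(w)|\ge(|K|-1)/2\ge|K|/4.\tag{3}$$
Indeed, each edge of a spanning tree of $K$ leaves a node of $\Delta(w)$, and at most two edges leave any node.

### A.2 Counting Clusters

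For $W\supseteq\mathsf{Src}$, a *$W$-cluster* is the node set of a connected component of $G(w)-W$, for some execution $w$. Let $\mathrm{rim}_W(K)$ be the number of nodes of $K$ adjacent in $C$ to $W$.

**Lemma 2 (Closure).** *Let $U\supseteq\mathsf{Src}$, $0<\eta\le1/2$ and $\alpha=\eta^2/16$. There is a set $W\supseteq U$ with $|W|\le2|U|$ such that*
$$\sum_{K\text{ a }W\text{-cluster}}\alpha^{\mathrm{rim}_W(K)}e^{-3\eta|K|}\le|U|.$$

*Proof.* Number the nodes $1,\dots,T$ in topological order. We decide in this order which nodes belong to $W$.

A *piece at time $t$* is the node set $A$ of a component of $G(w)$ restricted to $\{1,\dots,t\}\setminus W$, for some execution $w$, with the nodes of $A\cap\Delta(w)$ marked. Identical marked sets are counted once. The weight of a piece at time $t$ is
$$\alpha^{q(A)}(1-\eta)^{e_t(A)}.$$
Here $q(A)$ counts the nodes of $A$ with a predecessor in $W$, and $e_t(A)$ counts the edges of $C$ from marked nodes of $A$ to nodes numbered at most $t$. Let $\Phi_t$ be the total weight of the pieces at time $t$, so $\Phi_0=0$. These quantities depend only on the first $t$ decisions.

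A piece at time $t-1$ *feeds* $t$ if it contains a marked predecessor of $t$. Let $\rho_t$ be the total weight of these pieces at time $t-1$. We put
$$t\in W\quad\Longleftrightarrow\quad t\in U\ \text{ or }\ \rho_t>\eta.$$

A piece at time $t$ that does not contain $t$ was already a piece at time $t-1$. If $t\notin W$, such a piece cannot feed $t$, since it would then be joined to $t$. Pieces that do not feed $t$ keep their weight. We distinguish three cases.

*Case 1: $t\in W$.* No new piece appears, and the weight of each feeding piece is multiplied by at most $1-\eta$. Thus $\Phi_t\le\Phi_{t-1}-\eta\rho_t$. If $t\notin U$, the decrease is at least $\eta^2$.

*Case 2: $t\notin W$, and $t$ has no predecessor in $W$.* The feeding pieces disappear, removing weight $\rho_t$. Since $t$ is not a source, each new piece consists of $t$ and one or two feeding pieces. These contain all predecessors of $t$ that differ from $b$, so they determine whether $t$ is marked. The new pieces therefore weigh at most
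$$(1-\eta)\rho_t+\rho_t^2\le\rho_t.$$
Hence $\Phi_t\le\Phi_{t-1}$.

*Case 3: $t\notin W$, and $t$ has a predecessor in $W$.* Each new piece consists of $t$, marked or not, and at most one feeding piece. The node $t$ contributes a factor $\alpha$. Hence $\Phi_t\le\Phi_{t-1}+2\alpha(1+\rho_t)\le\Phi_{t-1}+4\alpha$.

By the fan-out bound, Case 3 occurs at most $2|W|$ times. Summing over $t$ gives
$$0\le\Phi_T\le8\alpha|W|-\eta^2|W\setminus U|=\eta^2\big(|U|-|W|/2\big).$$
Thus $|W|\le2|U|$ and $\Phi_T\le|U|$. Every $W$-cluster $K$ is the node set of a piece at time $T$, with $q\le\mathrm{rim}_W(K)$ and $e_T\le2|K|$. The claim follows from $(1-\eta)^2\ge e^{-3\eta}$. □

### A.3 Nested Clusters

Given $U$ and $\eta$, let $W_0$ be the set constructed in Lemma 2. Obtain $W_{j+1}$ by applying the lemma to $W_j$ together with all its neighbors. Writing $\mathrm{rim}_j$ for $\mathrm{rim}_{W_j}$, induction gives
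$$|W_j|\le2\cdot10^j|U|,\qquad\sum_{K\text{ a }W_j\text{-cluster}}\alpha^{\mathrm{rim}_j(K)}e^{-3\eta|K|}\le10^j|U|.\tag{4}$$

Suppose $v$ is a node of $G(w)$ outside $W_\ell$. For $j\le\ell$, let $K_j$ be the component of $G(w)-W_j$ containing $v$. Then $K_0\supseteq\dots\supseteq K_\ell$. The nodes of $K_j$ adjacent to $W_j$ lie in $W_{j+1}$, so
$$\mathrm{rim}_j(K_j)\le|K_j|-|K_{j+1}|\qquad(j<\ell).\tag{5}$$

**Lemma 3.** *For $U\supseteq\mathsf{Src}$ and $n\ge2$, the union of $U$ and all $U$-clusters of size at most $n$ has at most $|U|\,2^{O(\sqrt{n\log n})}$ nodes.*

*Proof.* Take $\ell=\lceil\sqrt{n\log n}\rceil$ and $\eta=1/\ell$. Let $v\notin W_\ell$ lie in such a cluster. Then $|K_0|\le n$, so by (5) some $j<\ell$ has $\mathrm{rim}_j(K_j)\le n/\ell$. By (4), the number of $W_j$-clusters with size at most $n$ and rim at most $n/\ell$ is at most
$$10^j|U|\,(16\ell^2)^{n/\ell}e^{3n/\ell}.$$
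Multiply by $n$, sum over $j<\ell$, and add $|W_\ell|$. The result is $|U|\,2^{O(\ell+(n/\ell)\log\ell)}$, as claimed. □

In the next two subsections, $w$ is the true execution. When bounding failure probabilities, we condition on a first trace for which $G(w)$ has at most $M$ nodes. By Lemma 1, it suffices to fail with conditional probability at most $1/(2N)$.

### A.4 Random Probing

Choose an integer $g\ge2$, depending only on $p$, with $(20g)^2e^{-pg/8}\le1/2$. Let $t=\lceil\log(2MN)\rceil$.

Call a node a *seed* if the second trace reveals that it differs from $b$. If there are more than $M$ seeds, output $W=\mathsf{Src}$. This does not happen under our conditioning. Otherwise, let $U$ consist of the sources and all nodes within distance $5g$ of a seed. Output the union $W$ of $U$ and all $U$-clusters of size at most $5gt$. Since $|U|=O_p(N)$ and $5gt=O_p(\log N)$, Lemma 3 gives the size bound in (1).

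For correctness, partition each component of $G(w)$ with at least $g$ nodes into connected *blocks* of between $g$ and $5g$ nodes. To do so, root a spanning tree and repeatedly cut off a lowest subtree with at least $g$ nodes. Each such subtree has at most $4g$ nodes. Attach the final remainder, of fewer than $g$ nodes, to the last block. This partition is independent of the second trace.

By (3), each block is seedless with probability at most $e^{-pg/8}$, independently of the others. Each block is adjacent in $G(w)$ to at most $20g$ blocks. A connected set of $t$ blocks is described by a walk around a spanning tree, so there are at most $M(20g)^{2t}$ such sets. The probability that one of them is entirely seedless is at most
$$M(20g)^{2t}e^{-pgt/8}\le M2^{-t}\le1/(2N).$$

Suppose none is. A block containing a seed lies inside $U$. Hence every component of $G(w)-U$ either has fewer than $g$ nodes or lies in a connected set of fewer than $t$ seedless blocks. It has at most $5gt$ nodes and is included in $W$. Thus $\Delta(w)\subseteq W$. □

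### A.5 Gaussian Leakage

Let $L'$ be the second trace, and put $Y_v=(1-(-1)^{b_v}L'_v)/2$. Then $Y_v$ is the indicator of $v\in\Delta(w)$ plus independent $\mathcal N(0,1/(2\lambda))$ noise. For $a>0$, the total noise on a fixed set of $n$ nodes exceeds $an$ with probability at most $e^{-a^2\lambda n}$, and the same holds for its negative. A set $K$ *passes* if $\sum_{v\in K}Y_v\ge|K|/8$. Define
$$\tau=\frac{\lambda}{1024},\qquad\eta=\frac\tau6,\qquad\alpha=\frac{\eta^2}{16},\qquad\beta=\frac{\tau}{4\ln(1/\alpha)},$$
$$\ell=\Big\lfloor\frac{\ln M}\beta\Big\rfloor+1,\qquad Q=17M\cdot10^\ell,\qquad n_0=\frac{\ln(2Q)}\tau.$$

**Candidates.** For $U\supseteq\mathsf{Src}$ with $|U|\le17M$, form the sets $W_j$ of Appendix A.3. Let $\mathcal K(U)$ consist of all $K$ that are $W_j$-clusters with $\mathrm{rim}_j(K)\le\beta|K|$ for some $j<\ell$. These sets are disjoint from $U$. Since $\beta\ln(1/\alpha)+3\eta\le\tau$, inequality (4) gives
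$$\sum_{K\in\mathcal K(U)}e^{-\tau|K|}\le Q.$$
Call $K$ *large* if $|K|\ge n_0$, and *small* otherwise. There are at most $Qe^{\tau n_0}=2Q^2$ small members, and
$$\sum_{K\in\mathcal K(U)\text{ large}}e^{-2\tau|K|}\le1/2.\tag{6}$$

**Algorithm.** Start with $U=\mathsf{Src}$. While $\mathcal K(U)$ has a large member that passes, add one such member to $U$. If $|U\setminus\mathsf{Src}|$ reaches $16M$, abort and output $W=\mathsf{Src}$. Otherwise, for the final $U$, output the union $W$ of $W_\ell$ and all small members of $\mathcal K(U)$.

We have $|W|\le2Q+2Q^2n_0$ and $\ell=O(\lambda^{-1}\log(2/\lambda)\log M)$. This gives the size bound in (1).

**Aborting is unlikely.** Consider all nonempty sequences of large sets that the algorithm could add if the tests were ignored. This family depends only on $b$. Writing $n$ for the total size of a sequence, repeated use of (6) gives
$$\sum_{\text{sequences}}e^{-2\tau n}\le\sum_{i\ge1}2^{-i}=1.$$
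An abort requires a sequence with $n\ge16M$ whose disjoint union passes. That union contains at most $M\le n/16$ nodes of $\Delta(w)$. It therefore passes with probability at most $e^{-\lambda n/256}=e^{-4\tau n}$. The abort probability is at most
$$e^{-32\tau M}=e^{-3N/4}\le1/(4N).$$

**True candidates pass.** Call a connected set $K$ in $G(w)$ *thin* if it has at most $4\beta|K|$ outside neighbors in $G(w)$. We count thin sets of size $n$.

Start at a node of $K$. Repeatedly examine the lowest-numbered unexamined neighbor in $G(w)$ of the nodes found so far, and record whether it belongs to $K$. The record has $n-1$ positive and at most $h=\lfloor4\beta n\rfloor$ negative answers. Together with the start, it determines $K$, even after padding to exactly $h$ negative answers. So the number of thin sets of size $n$ is at most
$$M\binom{n+h}{h}\le M\eta^{-h}(1-\eta)^{-n}\le Me^{\tau n}.$$
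The last step uses $4\beta\ln(1/\eta)\le\tau/2$ and $-\ln(1-\eta)\le\tau/2$.

By (3), each of these sets with $n\ge n_0$ fails the test with probability at most $e^{-\lambda n/64}=e^{-16\tau n}$. Thus all large thin sets pass, except with probability
$$\sum_{n\ge n_0}Me^{-15\tau n}\le\frac{M}{\tau(2Q)^{15}}\le\frac1{4N}.$$
This event does not refer to $U$, so it covers every choice made by the algorithm.

**Conclusion.** Suppose there is no abort and all large thin sets pass. Assume that some node $v$ of $G(w)$ lies outside $W$, and form $K_0,\dots,K_\ell$ for the final $U$. If $\mathrm{rim}_j(K_j)>\beta|K_j|$ for every $j<\ell$, then (5) gives
$$1\le|K_\ell|\le(1-\beta)^\ell M<1.$$
Hence some $K_j$ has $\mathrm{rim}_j(K_j)\le\beta|K_j|$ and belongs to $\mathcal K(U)$. It is large because $v\notin W$. Its outside neighbors in $G(w)$ lie in $W_j$, so there are at most $4\,\mathrm{rim}_j(K_j)$ of them. Thus $K_j$ is thin and passes, contradicting termination. Therefore $\Delta(w)\subseteq W$. □

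## B Proofs of Theorem 2 and Its Corollaries

*Proof of Theorem 2.* Obtain $(b,W)$ from Theorem 1, and build the following circuit with input $x$ and guess $\mu$.

1. Run $\mathsf{Enc}(x,\mu)$.
2. Evaluate the nodes of $W$, using the constant $b_v$ for each $v\notin W$.
3. Set the flag to 1 if every gate $v\notin W$ with a predecessor in $W$ evaluates to $b_v$.
4. Apply $\mathsf{Dec}$.

There are at most $2|W|$ checks, so the size is $O(N+|W|)$. This is at most $m(N)$ after enlarging the constants in (1).

A gate outside $W$ with no predecessor in $W$ is satisfied because $b$ is an execution. Hence the flag is 1 exactly when the execution on $(x,\mu)$ agrees with $b$ outside $W$. In that case the output is $f(x,d)$, by perfect correctness. By Theorem 1, the actual pair $(x,\mu)$ is accepted with probability at least $1-1/N$. □

We use the list form of Fano's inequality. If an observation yields a list of at most $A\ge1$ values that contains $S$ with probability at least $1-\delta$, the conditional entropy of $S$ is at most
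$$1+\log A+\delta k.\tag{7}$$

*Proof of Corollary 1.* For part 1, run the algorithm of Theorem 2 on a sample from the common distribution in the definition of security. It always returns a valid guessing circuit. Each $x$ lies in the domain with probability at least $1-1/N-1/4>1/2$. By a union bound, some $k$ such circuits cover all $2^k$ inputs. Run them in parallel and select an output whose flag is 1.

Part 2 follows from Theorem 2 and (7), with $\delta=1/N$ and $k\le N$. □

*Proof of Corollary 2.* In a circuit with at most $m$ nodes, each node other than the bits of $x$ has at most $17m^2$ descriptions. The outputs can be chosen in at most $m^m$ ways. After padding to a common size, there are at most $(17m^3)^m\le2^{5m\log m}$ circuits.

For each circuit that accepts at least $h$ values of $x$, fix $h$ of them and an accepted output for each. If this is a guessing circuit for $f(\cdot,D)$, all these outputs must be correct. Since $h\le R$, that has probability $2^{-k'h}\le2^{-6m\log m}$.

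Thus, except with probability $2^{-m\log m}\le1/N$ over $D$, every guessing circuit for $f(\cdot,D)$ of size at most $m$ has a domain smaller than $h$. The adversary outputs the domain given by Theorem 2 if it is smaller than $h$, and the empty list otherwise. Applying (7) with $\delta=2/N$ gives (2). □

## C Proof of Theorem 3

The construction is perfectly correct by the definitions of the tokens.

### C.1 Cost and Size

Given either of $T_{u,i,j-1}$ and $T_{u,i+1,j}$, the other is determined by $\xi_{u(i+1)}$ and one further bit. Each value therefore occurs in at most 32 possible pairs. Each value of $T_{u,i,j}$ arises from at most 16 pairs, and every step that drops information is at most 16-to-1. Every token is used in at most two steps.

Assign each AND, OR or lookup gate to the token value it produces, and each copy gate to the token value it copies. Apart from nodes that only distribute table bits, this gives the following property.

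> (∗) Every node is assigned to a value of a token and is 1 only if the token takes that value. At most 128 nodes are assigned to each value.

The tree has at most $2n^E$ vertices. A label fits in $\log B+4E\lceil\log(n+1)\rceil$ bits, and converting $j$ bits to one-hot form takes $O(2^j)$ gates. The masks, encoder and decoder therefore have total cost $O(B(2n)^{5E})$. We have
$$2n\le1/\lambda,\qquad E\le6000\lambda k+1,\qquad B=O(\varepsilon^{-1})\,s^{O(\lambda)},$$
which gives the bound $N^*$. There are $O(n^{E+1}+k)$ tokens, each with at most $2sB(2n)^{4E}$ values. By (∗), the size bound follows as well.

### C.2 Leakage

Fix $x$ and $d$, and let $P$ be the distribution of the trace. Let $P_0$ be the trace distribution when all sources are 0, with the same $d$. In that execution, every node assigned to a token is 0. Since $P_0$ does not depend on $x$,
$$\mathrm I(L;S\mid D)\le\max_{x,d}\mathrm{KL}(P\|P_0)\le\max_{x,d}\log\big(1+\chi^2(P\|P_0)\big).\tag{8}$$

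Run the circuit twice on $(x,d)$ with independent masks, and let $A$ and $A'$ be the sets of token nodes equal to 1. For two Gaussian means shifted by $a$ and $a'$ from that of $P_0$, the product of the likelihood ratios has expectation $e^{\lambda\langle a,a'\rangle}$ under $P_0$. Each node at 1 shifts its coordinate by $-2$, so
$$1+\chi^2(P\|P_0)=\mathbf E\,e^{4\lambda|A\cap A'|}.$$

Say that a vertex *agrees* if its label is the same in both runs. A vertex can agree only if its parent does. The root label is the full label of $k+2$ tokens, and every other label is the full label of at most $n$ tokens. By (∗), a token contributes at most 128 nodes to $A\cap A'$, and none unless its label agrees. Moreover, $e^{512\lambda n}\le4/3$.

Let $J_u$ count the agreeing proper descendants of $u$. We obtain
$$\chi^2(P\|P_0)\le\frac{e^{512\lambda(k+2)}}B\;\mathbf E\big[(4/3)^{J_o}\mid o\text{ agrees}\big].\tag{9}$$

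**Lemma 4.** *Every vertex $u$ satisfies $\mathbf E[(4/3)^{J_u}\mid u\text{ agrees}]\le3/2$.*

*Proof.* We use induction on the height, the claim being trivial for leaves. Given that $u$ agrees, its child $ui$ agrees exactly when the random walk $z_{ui}-z'_{ui}$ is at zero. This has probability
$$\Big(\tbinom{2i}{i}4^{-i}\Big)^4\le(\pi i)^{-2}.$$
The walk therefore returns to zero with probability at most $1/6$. By the strong Markov property, the number $X$ of agreeing children satisfies $\Pr[X\ge j]\le6^{-j}$.

The choices made strictly below distinct children are independent of each other and of the children's labels. By induction, each agreeing child contributes an expected factor of at most $(4/3)(3/2)=2$. The required expectation is thus at most
$$\mathbf E\,2^X=1+\sum_{j\ge1}2^{j-1}\Pr[X\ge j]\le5/4.\qquad\square$$

Lemma 4, inequality (9) and the choice of $B$ give $\chi^2(P\|P_0)\le\varepsilon/2$. By (8), $\mathrm I(L;S\mid D)\le\log(1+\varepsilon/2)\le\varepsilon$. □
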